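# Beyond Euclidean Movement: Regret Determines the Competitive Ratio of Smoothed Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization when the movement cost is the square of an arbitrary norm. For the Euclidean norm and $m$-strongly convex hitting costs, the optimal competitive ratio is known to be $\Theta(m^{-1/2})$ as $m\to0$. We determine it for every norm, up to a factor $O(\log^3(2/m))$ that depends on neither the norm nor the dimension. It is the square of the minimax regret of online linear optimization in that norm, evaluated at an explicit horizon. The same holds, at a different horizon, for quasiconvex costs with quadratic growth. In particular, strong convexity gives an $O(m^{-2/3})$-competitive algorithm in every norm, and this is optimal. Quadratic growth alone can force a ratio of $\Omega(1/m)$. For all $\ell_p^d$ norms, we determine both ratios up to absolute constants.

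## 1 Introduction

In Smoothed Online Convex Optimization (SOCO), a learner is shown a cost function $f_t$ in each round and responds with a point $x_t$. It is charged a *hitting cost* $f_t(x_t)$ and a *movement cost* $c(x_t,x_{t-1})$. The model originates in data center management [16], and its version with squared movement is used in regression and control [13].

When $c$ is a norm, SOCO contains Convex Body Chasing [11], whose optimal competitive ratio is $\Theta(d)$ in every $d$-dimensional normed space [21, 8]. A main goal of the area is therefore to learn which structure in the costs removes the dependence on dimension, and what ratio that structure permits.

This goal has largely been reached for $c(x,x')=\frac12\|x-x'\|_2^2$. Online Balanced Descent (OBD) [7] is $(3+O(1/m))$-competitive on $m$-strongly convex costs [13]. Goel, Lin, Sun and Wierman [12] found the optimal ratio, $\frac12(1+\sqrt{1+4/m})$. They also showed that the order $m^{-1/2}$ persists for quasiconvex costs with quadratic growth. He, Yang, Jiang and Zhang [14] recently found the exact ratio for convex costs with quadratic growth, and it has the same leading term.

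Much less is known in other geometries. The results of [12] extend to Bregman divergences of functions that are both $\alpha$-strongly convex and $\beta$-smooth. However, such a function exists only if the norm is within a factor $\sqrt{\beta/\alpha}$ of a Euclidean norm. For a general squared norm, the best dimension-free guarantee we know of is $O(1/m)$, obtained by jumping to each minimizer [17].

**Contributions of this paper.** Let $R(n)$ be the minimax regret of $n$ rounds of online linear optimization over the unit ball of the norm. This game has no movement costs, no curvature and a static comparator. Our main result, Theorem 5, is that it nevertheless determines the optimal competitive ratio. Up to logarithmic factors, that ratio is $R(n)^2$, where

$$
mn^2\approx1\ \text{ under quadratic growth},\qquad mnR(n)^2\approx 1\ \text{ under strong convexity}.
$$

The Euclidean rate $m^{-1/2}$ is thus the square of the familiar $\sqrt n$ regret at horizon $n=m^{-1/2}$.

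First, we prove the lower bounds (Section 3). They hold for randomized algorithms and convex costs.

Second, we give an algorithm, Multiscale OBD, that attains the upper bounds with no logarithmic loss (Section 4). For strongly convex costs it uses past hitting costs as mirror maps.

Finally, we derive explicit rates (Section 5). The worst ratio over all norms is $\Theta(m^{-2/3})$ under strong convexity and $\Theta(1/m)$ under quadratic growth. The two assumptions, which are asymptotically equivalent in Euclidean space, are therefore polynomially far apart in general.

## 2 Model & Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$, and fix $0<m\le1$. Starting from $x_0$, the learner observes $f_t$, then chooses $x_t$, and pays

$$
cost(ALG)=\sum_{t=1}^T \Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).
$$

Hitting costs are lower semicontinuous functions $\mathbb R^d\to[0,\infty]$ that are not identically infinite. Infinite values let us encode closed convex action sets. We consider two classes.

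- $\mathcal Q_m$ consists of the quasiconvex costs that have a minimizer $v$ with $f(x)\ge f(v)+\frac m2\|x-v\|^2$ for all $x$.
- $\mathcal S_m\subset\mathcal Q_m$ consists of the costs that are $m$-strongly convex with respect to $\|\cdot\|$.

We write $v_t$ for the minimizer of $f_t$. The symbols $\lesssim,\gtrsim,\asymp,O,\Omega,\Theta$ hide only absolute constants.

**Competitive Ratio and Regret.** An algorithm is $C$-competitive on a class if $cost(ALG)\le C\cdot cost(OPT)$ on every sequence from that class. Here $OPT$ is the best offline trajectory starting at $x_0$. We write $CR(\mathcal Q_m)$ and $CR(\mathcal S_m)$ for the infimum of such $C$ over deterministic algorithms.

In online linear optimization, a player picks $u_t\in B$ and then sees $g_t$ with $\|g_t\|_*\le1$. The minimax regret is

$$
R(n)=\inf_{\text{player}}\ \sup_{g_1,\dots,g_n}\ \max_{u\in B}\ \sum_{t=1}^n\langle g_t,u_t-u\rangle .
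$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A sequence $(g_t)$ is *predictable* if $g_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. It is known [22, Theorem 4] that

$$
\tfrac12R(n)\ \le\ \sup\ \mathbb E\Big\|\sum_{t=1}^n\varepsilon_tg_t\Big\|_*\ \le\ R(n), \tag{1}
$$

where the supremum is over predictable sequences with $\|g_t\|_*\le1$.

The function $R$ is nondecreasing, and restarting the player shows that it is subadditive. Moreover $\sqrt n/2\le R(n)\le n$. The left inequality follows from (1) with constant $g_t$, and the right one from always playing $0$.

Our results involve the two horizons

$$
n_{\mathcal Q}=\lceil m^{-1/2}\rceil,\qquad n_{\mathcal S}=\min\{n\ge1: mnR(n)^2\ge1\}.
$$

Both are at most $3/\sqrt m$. Since $R(1)\le 1$ and $R(n)\le2R(n-1)$ for $n\ge2$,

$$
1\le mn_{\mathcal Q}^2\le4,\qquad 1\le mn_{\mathcal S}R(n_{\mathcal S})^2\le8. \tag{2}
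$$

**Online Balanced Descent.** OBD [7] projects onto a level set chosen so that the hitting and movement costs are comparable. We use a form of this step that works in any norm and also returns a separating functional.

> **Algorithm 1: Balanced step**, with input $f\in\mathcal Q_m$ (minimizer $v$) and a point $z$.
>
> 1. Let $x$ minimize $\max\{f(x)-f(v),\ \|x-z\|^2\}$, and let $r^2$ be the minimum value, with $r\ge 0$.
> 2. Choose $g$ with $\|g\|_*=r$ such that $\langle g,z-y\rangle\ge r^2$ whenever $f(y)-f(v)<r^2$.
> 3. Return $(x,g)$.

The minimum exists because the objective is lower semicontinuous and coercive. If $r=0$, take $g=0$. If $r>0$, the convex set $\{y:f(y)-f(v)<r^2\}$ contains $v$ and misses the open ball of radius $r$ around $z$. A separating hyperplane then gives $g$.

## 3 Lower Bounds

We begin with an example in which the Euclidean rate is unattainable. All lower bounds in this paper use finite convex costs and hold for randomized algorithms against an oblivious adversary. Allowing an additive constant does not affect them, because both classes are invariant under $f\mapsto s^2f(\cdot/s)$.

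**Theorem 1.** *Consider the $\ell_\infty$ norm on $\mathbb R^d$. Every online algorithm has competitive ratio $\Omega(m^{-2/3})$ on $\mathcal S_m$ if $d\ge m^{-1/3}$, and $\Omega(1/m)$ on $\mathcal Q_m$ if $d\ge m^{-1/2}$.*

The instance opens with the waiting phase of [12]. For $n$ rounds the minimizer stays at the origin, while the offline solution travels to a hidden vertex of $\{\pm1\}^n$ with movement cost $O(1/n)$. The vertex is then revealed one coordinate at a time, as in [11, 3], which costs the learner $\Omega(n)$.

Under quadratic growth, the offline solution pays $O(m)$ per round for being away from the minimizer. With the strongly convex cost $\frac m2\|x\|_2^2$, it pays $O(mn)$ per round. Optimizing $n$ gives the two exponents. The exponent $2/3$ also appears in [12], but there it concerns one particular algorithm in Euclidean space.

A general norm need not contain a large cube. The next theorem shows that large regret always provides a substitute.

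**Theorem 2.** *Consider any norm, and let $\mathcal F$ be $\mathcal Q$ or $\mathcal S$. Every online algorithm has competitive ratio $\Omega\big(R(n_{\mathcal F})^2/\ln^3(2/m)\big)$ on $\mathcal F_m$.*

The proof extracts from the regret game a binary tree of well-separated convex sets. For $\mathcal S_m$ it must also construct a function that is strongly convex on all of $\mathbb R^d$ and yet small on this tree. One chaining estimate does both jobs.

## 4 Algorithms

Our algorithm takes each balanced step from a prediction $z_t$ of the offline solution's position. The functional returned by the step serves as a linear loss for the learners that produce $z_t$. We first construct learners whose regret bound also pays for their movement, and then combine them across time scales.

### 4.1 Potentials

Mirror descent needs a smooth function on the dual space. In a general norm, exact smoothness can cost a factor that grows with the dimension. Our learners live for at most $n$ rounds, so a relative error of $1/n$ is harmless.

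**Definition 1.** An *$n$-potential* is a convex function $\Phi:\mathbb R^d\to[0,\infty)$ with $\Phi(0)=0$, together with a choice of subgradients $\nabla\Phi(\theta)$, such that

$$
\Phi(\theta+g)\le\Big(1+\frac1n\Big)\Phi(\theta)+\langle g,\nabla\Phi(\theta)\rangle+\|g\|_*^2\qquad\text{for all }\theta,g. \tag{3}
$$

The *learner* with potential $\Phi$ and step size $\eta$ runs for at most $n$ rounds. Having received losses $g_1,\dots,g_{i-1}$, it plays

$$
u_i=w_i\,\nabla\Phi\big(-\eta(g_1+\dots+g_{i-1})\big),\qquad w_i=2(1+2/n)^{n-i}. \tag{4}
$$

Its regret against a point $u$ will be governed by the Fenchel conjugate $\Phi^*(u)$.

**Theorem 3.** *For every norm and every $n\ge1$, there is an $n$-potential with $\Phi^*(u)\lesssim \frac{R(n)^2}{n}\|u\|^2$ for all $u$.*

The construction is a finite-horizon version of Pisier's martingale renorming [19], which Srebro, Sridharan and Tewari [22] used to prove the universality of mirror descent. We also use two explicit potentials.

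*The dual norm.* In every norm, $\Phi(\theta)=\|\theta\|_*^2/(5n)$ is an $n$-potential, with $\Phi^*(u)=\frac{5n}4\|u\|^2$. Indeed,

$$
\Phi(\theta+g)-\Phi(\theta)-\langle g,\nabla\Phi(\theta)\rangle\le\frac{4\|\theta\|_*\|g\|_*+\|g\|_*^2}{5n}\le\frac{\Phi(\theta)}n+\|g\|_*^2 .
$$

*A past hitting cost.* If $f_s\in\mathcal S_m$, then

$$
\psi_s(u)=\big(f_s(v_s+u)-f_s(v_s)\big)/m
$$

is $1$-strongly convex with minimum $\psi_s(0)=0$. By Lemma 1 in the appendix, $\psi_s^*$ is an $n$-potential for every $n$. Its conjugate is $\psi_s$.

### 4.2 Multiscale OBD

Let $n$ be a power of two. The *levels* are $j\in\{1,2,4,\dots,n\}$, and level $j$ has step size $\eta_j=\frac1{128}\sqrt{j/n}$. Put $v_s=x_0$ for $s\le0$. The algorithm has a *quasiconvex mode* and a *strongly convex mode*, which differ only at level $n$.

> **Algorithm 2: Multiscale OBD (M-OBD)**, with parameters $n$ and an $n$-potential $\Phi$. In round $t$:
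>
> 1. For each level $j$, start a learner $(j,t)$ with step size $\eta_j$ that lives in rounds $t,\dots,t+j-1$. Its potential is $\Phi$, except that in strongly convex mode learner $(n,t)$ uses $\psi_t^*$.
> 2. Let $u_t^{j,s}$ be the play of learner $(j,s)$ in round $t$, taken to be $0$ outside its lifetime. Set
> $$z_t=\frac1n\sum_{s=t-n+1}^tv_s+\sum_j\frac1j\sum_s u_t^{j,s}.$$
> 3. Run Algorithm 1 on $(f_t,z_t)$ to obtain $(x_t,g_t)$.
> 4. Play $x_t$, and give the loss $g_t$ to every living learner.

Adding the iterates of several learners is an idea of Cutkosky [9]. It was combined with a Haar decomposition of the comparator in [24]. Averaging staggered copies of an algorithm goes back to [16].

**Theorem 4.** *Consider any norm, and suppose that $\Phi^*(u)\le A\|u\|^2$ for all $u$. The competitive ratio of M-OBD is*

$$
O\Big(An+\frac A{mn}\Big)\text{ on }\mathcal Q_m\text{ in quasiconvex mode},\qquad O\Big(An+\frac1{mn}\Big)\text{ on }\mathcal S_m\text{ in strongly convex mode}.
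$$

For $j<n$, learner $(j,s)$ competes with half the displacement of the offline solution over the preceding $j$ rounds. Learner $(n,s)$ competes with the offset of the offline solution from $v_s$. In strongly convex mode, the price of learning that offset is proportional to a hitting cost that the offline solution has already paid. This removes the factor $A$ from the second term.

## 5 Relating Regret and Competitive Ratio

Earlier work on these two measures asks whether a single algorithm can perform well for both [2, 10, 12, 23]. Theorems 2–4 give a relation of another kind: the optimal value of one measure determines that of the other.

**Theorem 5.** *For every norm on $\mathbb R^d$, every $0<m\le1$ and $\mathcal F\in\{\mathcal Q,\mathcal S\}$,*

$$
\frac{R(n_{\mathcal F})^2}{\ln^3(2/m)}\ \lesssim\ CR(\mathcal F_m)\ \lesssim\ R(n_{\mathcal F})^2 .
$$

For example, suppose that $R(n)\asymp n^a$ for $n\le3/\sqrt m$, where $a\in[\frac12,1]$. Up to logarithms, the optimal ratio is then $m^{-a}$ under quadratic growth and $m^{-2a/(2a+1)}$ under strong convexity. The exponents agree only when $a=\frac12$.

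For the worst case over norms, no logarithm is lost. Apply Theorem 4 with the dual-norm potential and $n\asymp m^{-1/3}$, and compare with Theorem 1.

**Corollary 1.** *In every norm and every dimension, M-OBD is $O(m^{-2/3})$-competitive for $m$-strongly convex hitting costs. No guarantee valid for all norms improves on this by more than a constant factor.*

The logarithms can also be removed for each $\ell_p$ norm.

**Theorem 6.** *Consider the $\ell_p$ norm on $\mathbb R^d$, and let $\kappa=\min\{1/(p-1),\log_2(2d)\}$. Up to absolute constants, uniformly in $p$, $d$ and $0<m\le1$, the optimal competitive ratios are as follows. Expressions at $p=1$ and $p=\infty$ are read as limits.*

| | $CR(\mathcal S_m)$ | $CR(\mathcal Q_m)$ |
|---|---|---|
| $1\le p\le2$ | $\min\{m^{-2/3},\ \kappa^{1/2}m^{-1/2}\}$ | $\min\{m^{-1},\ \kappa\, m^{-1/2}\}$ |
| $2\le p\le\infty$ | $\min\{m^{-(2p-2)/(3p-2)},\ d^{1/2-1/p}m^{-1/2}\}$ | $\min\{m^{-(p-1)/p},\ d^{1-2/p}m^{-1/2}\}$ |

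Two questions remain open. We do not know how much of the logarithmic factor in Theorem 5 is necessary. Also, although the potentials in Corollary 1 are explicit, we give no efficient way to compute the potential of Theorem 3 for a general norm.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[2] L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, A. Wierman. A tale of two metrics: Simultaneous bounds on competitiveness and regret. COLT, 2013.

[3] C. J. Argue, A. Gupta, G. Guruganesh. Dimension-free bounds for chasing convex functions. COLT, 2020.

[4] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[5] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

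[6] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[7] N. Chen, G. Goel, A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. COLT, 2018.

[8] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[9] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[10] A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: Achieving the best of both worlds. ALT, 2019.

[11] J. Friedman, N. Linial. On convex body chasing. Discrete Comput. Geom., 1993.

[12] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. NeurIPS, 2019.

[13] G. Goel, A. Wierman. An online algorithm for smoothed regression and LQR control. AISTATS, 2019.

[14] L. He, S. Yang, W. Jiang, L. Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.

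[15] S. Kakade, S. Shalev-Shwartz, A. Tewari. On the duality of strong convexity and strong smoothness: Learning applications and matrix regularization. Technical report, 2009.

[16] M. Lin, Z. Liu, A. Wierman, L. Andrew. Online algorithms for geographical load balancing. IGCC, 2012.

[17] Y. Lin, G. Goel, A. Wierman. Online optimization with predictions and non-convex losses. Proc. ACM Meas. Anal. Comput. Syst., 2020.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[19] G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.

[20] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.

[21] M. Sellke. Chasing convex bodies optimally. SODA, 2020.

[22] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011. arXiv:1107.4080.

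[23] L. Zhang, L. He, W. Jiang, S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

[24] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.

# Appendices

A function $\psi$ is $m$-strongly convex if, for all $x,y$ and $\lambda\in(0,1)$,

$$
\psi(\lambda x+(1-\lambda)y)\le\lambda\psi(x)+(1-\lambda)\psi(y)-\tfrac m2\lambda(1-\lambda)\|x-y\|^2 .
$$

Its Fenchel conjugate is $\psi^*(\theta)=\sup_u\{\langle\theta,u\rangle-\psi(u)\}$. We use two standard facts.

**Lemma 1** ([15, Theorem 6]). *A proper closed convex function $\psi$ is $1$-strongly convex if and only if $\psi^*$ is finite, differentiable, and satisfies*

$$
\psi^*(\theta+g)\le\psi^*(\theta)+\langle g,\nabla\psi^*(\theta)\rangle+\tfrac12\|g\|_*^2\qquad\text{for all }\theta,g.
$$

**Lemma 2.** *Let $\pi$ be positive weights of total mass at most $1$ on a countable set. For each index $c$, let $(b_t(c))_{t\le T}$ be a predictable real sequence, which may also depend on randomness independent of the signs. Then, for any random index $\hat c$ for which the right side is finite,*

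$$
\mathbb E\sum_t\varepsilon_tb_t(\hat c)\le\Big(2\,\mathbb E\ln\frac1{\pi(\hat c)}\cdot\mathbb E\sum_tb_t(\hat c)^2\Big)^{1/2}.
$$

*Proof.* For $\lambda>0$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$
\mathbb E\sum_c\pi(c)\exp\Big(\lambda\sum_t\varepsilon_tb_t(c)-\frac{\lambda^2}2\sum_tb_t(c)^2\Big)\le1 .
$$

Keep only the term $c=\hat c$, apply Jensen's inequality, and optimize $\lambda$. ∎

## A Proof of Theorem 1

We state the construction in a form that also serves for Theorems 2 and 6.

**Definition 2.** Let $(y_\varepsilon)_{\varepsilon\in\{\pm1\}^k}$ be points, called *leaves*. For a string $\sigma$, let $K_\sigma$ be the convex hull of the leaves whose index begins with $\sigma$. The family is a *$\beta$-tree of depth $k$* if $\operatorname{dist}(K_{\sigma+},K_{\sigma-})\ge\beta$ for every $\sigma$ of length less than $k$.

**Lemma 3.** *Suppose that $B$ contains a $\beta$-tree of depth $k$, where $1\le k\le n$. Then every online algorithm has competitive ratio at least*

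$$
\frac{nk\beta^2}{8(1+4mn^2\Lambda)}
$$

*in each of the following cases.*

1. *The class is $\mathcal Q_m$, and $\Lambda=2$.*
2. *The class is $\mathcal S_m$, and some $1$-strongly convex $\varphi:\mathbb R^d\to[0,\infty)$ has $\varphi(0)=0$ and $\varphi\le\Lambda$ on the leaves.*

*Proof.* Translate so that $x_0=0$, and draw $\varepsilon\in\{\pm1\}^k$ uniformly. For each $\sigma$, fix a point $v_\sigma\in K_\sigma$. The costs are given below, where $\sigma=(\varepsilon_1,\dots,\varepsilon_i)$ in round $n+i$.

| | rounds $1,\dots,n$ | round $n+i$, for $1\le i\le k$ |
|---|---|---|
| Case 1 | $\frac m2\lVert x\rVert^2$ | $\frac m2\lVert x-v_\sigma\rVert^2+\operatorname{dist}(x,K_\sigma)$ |
| Case 2 | $m\varphi(x)$ | $m\varphi(x)+\operatorname{dist}(x,K_\sigma)$ |

These costs are finite and convex, and they belong to the required class.

The offline solution moves from $0$ to $y_\varepsilon$ in $n$ equal steps and then stays there. Its hitting cost is at most $m\Lambda$ in every round, so

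$$
cost(OPT)\le\frac1{2n}+2nm\Lambda .
$$

Now consider round $n+i$, and condition on $\sigma'=(\varepsilon_1,\dots,\varepsilon_{i-1})$ and on the algorithm's position $x_{n+i-1}$. This position is at distance at least $\beta/2$ from one of $K_{\sigma'+}$ and $K_{\sigma'-}$. That set is selected with probability $1/2$. When it is, the round costs at least

$$
\min_{r\ge0}\Big\{\tfrac12r^2+(\beta/2-r)_+\Big\}=\frac{\beta^2}8,
$$

where we used $\beta\le2$. Hence $\mathbb E\,cost(ALG)\ge k\beta^2/16$, and some fixed $\varepsilon$ gives the claimed ratio. ∎

To prove Theorem 1, note that for $n\le d$ the points $(\varepsilon_1,\dots,\varepsilon_n,0,\dots,0)$ form a $2$-tree of depth $n$ in the unit ball of $\ell_\infty^d$. For $\mathcal Q_m$, take $n=\lceil m^{-1/2}\rceil$. For $\mathcal S_m$, take $n=\lceil m^{-1/3}\rceil$, $\varphi=\frac12\|\cdot\|_2^2$ and $\Lambda=n/2$. In both cases Lemma 3 gives a ratio of $\Omega(n^2)$. ∎

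## B Proof of Theorem 2

Define

$$
F(n)=\sup\{k\beta^2:\ B\text{ contains a }\beta\text{-tree of depth }k,\ 1\le k\le n\}.
$$

Then $4\le F(n)\le4n$. The next lemma bounds martingales in terms of $F(n)$.

**Lemma 4.** *Let $S\subset B$ satisfy $1\le|S|\le2^{n+1}$. Let $(g_t)_{t\le T}$ be predictable, with $T$ arbitrary, and put $V=\mathbb E\sum_t\|g_t\|_*^2$. Then*

$$
\mathbb E\max_{y\in S}\sum_t\varepsilon_t\langle g_t,y\rangle\lesssim\sqrt{V\,F(n)\ln^3(2n)} .
$$

This is a variant of sequential chaining [20], built on Littlestone's algorithm [18] and the experts of [5]. Related bounds without a $\log T$ factor appear in [1, 6]. We need to allow steps of unequal and unbounded length, so we give a full proof.

*Proof.* Assume $V>0$. Write $g_t=\omega_te_t$, with $\omega_t=\|g_t\|_*$ and $e_t$ a predictable vector of dual norm at most $1$. Let $Y=Y(\varepsilon)\in S$ attain the maximum. Let $J$ be the least integer with $4^J\ge2n$, so that $4^J<8n$.

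**Step 1: a predictor at each scale.** Fix $1\le i\le J$ and put $\beta=2^{-i}$. For nonempty $U\subset S$, let $D(U)$ be the largest depth of a $\beta$-tree with leaves in $U$. Put $D(\emptyset)=-1$ and $D_i=D(S)$.

The leaves of a tree are distinct, so $D_i\le n+1\le2n$. Passing to a subtree of depth $\min\{D_i,n\}$ gives

$$
D_i\le2\cdot4^iF(n). \tag{5}
$$

For nonempty $U$ and $\|e\|_*\le1$, let $a(U,e)$ be the least $a$ such that

$$
D(\{y\in U:\langle e,y\rangle\le a\})=D(U).
$$

This number lies in $[-1,1]$. With $a=a(U,e)$, define

$$
U^-=\{y\in U:\langle e,y\rangle<a\},\qquad U^+=\{y\in U:\langle e,y\rangle\ge a+\beta\}.
$$

Minimality of $a$ gives $D(U^-)<D(U)$. Also $D(U^+)<D(U)$. Otherwise we could join two trees of depth $D(U)$, lying on opposite sides of the slab, into a deeper one.

**Step 2: codes.** Let $\xi_1,\dots,\xi_T$ be independent, uniform on $[0,1]$, and independent of the signs. Put $\mu=64n^2/V$, and call round $t$ *marked* if $\xi_t<\mu\omega_t^2$. The expected number of marked rounds is at most $64n^2$.

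A *code* at scale $i$ is a finite list of integer pairs $(l,h)$, with the $l$ positive and increasing and $0<|h|\le2^{i+1}$. A code produces predictions as follows. Start with $U=S$, and in round $t$ compute $a=a(U,e_t)$.

- If $t$ is the $l$-th marked round and the code contains a pair $(l,h)$, predict $a+h\beta$. Then replace $U$ by $U^+$ if $h>0$ and by $U^-$ if $h<0$, provided the new set is nonempty.
- Otherwise, predict $a$ and keep $U$.

Given $\xi$, the predictions of each fixed code are predictable. Give a code the weight

$$
\pi_i=\frac12\prod_{(l,h)}\frac1{4l^2\,2^{i+2}} .
$$

The total weight is at most $1$, because $\sum_l1/(4l^2)<1/2$.

**Step 3: encoding $Y$.** Build a random code $c_i$ while running this procedure. In round $t$, let $h=\lfloor(\langle e_t,Y\rangle-a)/\beta\rfloor$, and call the round a *mistake* if $h\ne0$. If it is a mistake and is the $l$-th marked round, append $(l,h)$. Let $a_t^i$ be the resulting prediction.

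The point $Y$ stays in $U$, and every marked mistake lowers $D(U)$. Hence $c_i$ has at most $D_i$ pairs. Each $l$ is at most the number of marked rounds. By Jensen's inequality and (5),

$$
\mathbb E\ln\frac1{\pi_i(c_i)}\lesssim 1+D_i\ln(2n)\lesssim4^iF(n)\ln(2n). \tag{6}
$$

The error $|\langle e_t,Y\rangle-a_t^i|$ is at most $2$ at an unmarked mistake and at most $\beta$ in every other round.

Condition on all the signs, which fixes $Y$ and the $\omega_t$. Whether round $t$ is a mistake then depends only on $\xi_1,\dots,\xi_{t-1}$. Moreover,

$$
\omega_t^2\Pr(t\text{ unmarked})\le\mu^{-1}\Pr(t\text{ marked}).
$$

Therefore the expected sum of $\omega_t^2$ over unmarked mistakes is at most $D_i/\mu$. Since $4D_i/\mu\le V/(8n)\le4^{-i}V$, we obtain

$$
\mathbb E\sum_t\omega_t^2\big(\langle e_t,Y\rangle-a_t^i\big)^2\le2\cdot4^{-i}V. \tag{7}
$$

At scale $0$, use a single code of weight $1$ with predictions $a_t^0=0$. Then (6) and (7) also hold for $i=0$.

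**Step 4: chaining.** Write

$$
\langle g_t,Y\rangle=\sum_{i=1}^J\omega_t(a_t^i-a_t^{i-1})+\omega_t\big(\langle e_t,Y\rangle-a_t^J\big).
$$

Multiply by $\varepsilon_t$, sum over $t$, and apply Lemma 2 to each of the $J+1$ terms.

For the $i$-th term, use the index $(c_i,c_{i-1})$ with product weights. By (6) and (7), its contribution is $O(\sqrt{VF(n)\ln(2n)})$. For the last term, use the index $(c_J,Y)$ with weight $\pi_J(c_J)/|S|$. Since $\ln|S|\le2n\le4^J$, it satisfies the same bound. Finally, $J+1\lesssim\ln(2n)$. ∎

We next turn such bounds into strongly convex functions, by the method of [19, 22]. For a finite nonempty set $S\subset B$, define

$$
\Gamma_S(\theta)=\sup\ \mathbb E\Big[\max_{y\in S}\Big\langle\theta+\sum_t\varepsilon_tg_t,\ y\Big\rangle-\frac14\sum_t\|g_t\|_*^2\Big],
$$

where the supremum is over all finite predictable sequences. Since $\sqrt{aV}-V/4\le a$ for $a,V\ge0$, Lemmas 2 and 4 give, respectively,

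$$
\Gamma_S(0)\le2\ln|S|,\qquad\text{and}\qquad\Gamma_S(0)\lesssim F(n)\ln^3(2n)\ \text{ if }|S|\le2^{n+1}. \tag{8}
$$

**Lemma 5.** *If $S=-S$, there is a $1$-strongly convex $\varphi:\mathbb R^d\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi\le\Gamma_S(0)$ on $S$.*

*Proof.* The function $\Gamma_S$ is convex and even, and

$$
0\le\max_{y\in S}\langle\theta,y\rangle\le\Gamma_S(\theta)\le\|\theta\|_*+\Gamma_S(0)<\infty .
$$

Take a first step $g$, and continue near-optimally from $\theta\pm g$. This shows that

$$
\tfrac12\big(\Gamma_S(\theta+g)+\Gamma_S(\theta-g)\big)\le\Gamma_S(\theta)+\tfrac14\|g\|_*^2 .
$$

Choose a positive definite quadratic form $q\le\frac14\|\cdot\|_*^2$, and put $\Gamma=\Gamma_S+q$. For all $\theta$ and $g$, the function $s\mapsto\Gamma(\theta+sg)-\frac12s^2\|g\|_*^2$ is continuous and midpoint concave, hence concave. Since $\Gamma$ is convex, it follows that $\Gamma$ is differentiable and satisfies the smoothness inequality in Lemma 1.

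Thus $\varphi=\Gamma^*+\Gamma(0)$ is $1$-strongly convex and nonnegative. It is finite because $\Gamma\ge q$. It vanishes at $0$ because the even convex function $\Gamma$ is minimized at $0$. For $y\in S$, we have $\Gamma\ge\langle\cdot,y\rangle$, so $\varphi(y)\le\Gamma(0)=\Gamma_S(0)$. ∎

We now prove Theorem 2. Let $n=n_{\mathcal F}$ and $\lambda=\ln^3(2n)$, so that $\lambda\lesssim\ln^3(2/m)$.

Given a predictable sequence as in (1), choose for each of the $2^n$ sign patterns a point of $B$ at which $\sum_t\varepsilon_tg_t$ attains its dual norm. Applying Lemma 4 to these points, with $V\le n$, gives

$$
R(n)^2\lesssim nF(n)\lambda. \tag{9}
$$

Choose a $\beta$-tree in $B$ of depth $k\le n$ with $k\beta^2\ge F(n)/2$.

For $\mathcal Q_m$, Lemma 3 and (2) give a ratio of $\Omega(nF(n))$. By (9), this is $\Omega(R(n)^2/\lambda)$.

For $\mathcal S_m$, let $S$ consist of the leaves and their negatives. By (8) and Lemma 5, we may apply Lemma 3 with $\Lambda\lesssim F(n)\lambda$. The ratio is at least a constant times

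$$
\frac{nF(n)}{1+mn^2F(n)\lambda}\gtrsim\min\Big\{nF(n),\ \frac1{mn\lambda}\Big\}\gtrsim\frac{R(n)^2}\lambda,
$$

where the last step uses (9) and (2). ∎

## C Proof of Theorem 3

Put $N=48n$, $\rho=R(N)$ and $\alpha=\rho^2/N$. Then $\frac14\le\alpha\le48R(n)^2/n$.

**Step 1: an approximately smooth function.** Define

$$
\Psi(\theta)=\sup\ \mathbb E\Big[\Big\|\theta+\sum_{t\le\tau}\varepsilon_tg_t\Big\|_*-\frac\tau N\Big].
$$

The supremum is over bounded stopping times $\tau\ge0$ and predictable sequences with $\|g_t\|_*\le1/\rho$. The function $\Psi$ is convex and even.

Split time into blocks of length $N$. Conditional on the past, (1) bounds by $1$ the expected norm of the contribution of each block that is started. The number of started blocks is $\lceil\tau/N\rceil\le1+\tau/N$. Together with the choice $\tau=0$, this gives

$$
\|\theta\|_*\le\Psi(\theta)\le\|\theta\|_*+1. \tag{10}
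$$

Write $\Delta_g(\theta)=\Psi(\theta+g)+\Psi(\theta-g)-2\Psi(\theta)$. If $\|g\|_*\le1/\rho$, taking $g$ as a first step and continuing near-optimally shows that $\Delta_g(\theta)\le2/N$. For arbitrary $g\neq0$, put $k=\lceil\rho\|g\|_*\rceil$. Then

$$
\Delta_g(\theta)=\sum_{|i|<k}(k-|i|)\,\Delta_{g/k}\Big(\theta+\frac ikg\Big)\le\frac{2k^2}N\le\frac4N+4\alpha\|g\|_*^2 .
$$

For $\xi\in\partial\Psi(\theta)$, we have $\Psi(\theta-g)\ge\Psi(\theta)-\langle g,\xi\rangle$. Hence

$$
\Psi(\theta+g)\le\Psi(\theta)+\langle g,\xi\rangle+\frac4N+4\alpha\|g\|_*^2. \tag{11}
$$

**Step 2: making it homogeneous.** Let $|\cdot|$ be the norm whose unit ball is $\{\Psi\le2\}$. By (10), $\frac12\|\theta\|_*\le|\theta|\le\|\theta\|_*$. We claim that at every $\theta$, the norm $|\cdot|$ has a subgradient $\zeta$ such that

$$
|\theta+g|^2\le\Big(1+\frac{48}N\Big)|\theta|^2+2|\theta|\langle g,\zeta\rangle+2000\alpha\|g\|_*^2\qquad\text{for all }g. \tag{12}
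$$

This is clear for $\theta=0$. By homogeneity we may otherwise assume $|\theta|=1$, so that $\Psi(\theta)=2$ and $\|\theta\|_*\le2$.

Take $\xi\in\partial\Psi(\theta)$. Then $\langle\theta,\xi\rangle\ge\Psi(\theta)-\Psi(0)\ge1$, and $\xi$ supports $\{\Psi\le2\}$ at $\theta$. Thus $\zeta=\xi/\langle\theta,\xi\rangle$ is a subgradient of $|\cdot|$ at $\theta$. Put $a=\langle g,\zeta\rangle$ and $\gamma=\|g\|_*$, so that $-\gamma\le a\le\gamma$.

*Case 1: $\gamma\ge\frac12$.* Then

$$
|\theta+g|^2\le(1+\gamma)^2\le1+2a+4\gamma+\gamma^2\le1+2a+9\gamma^2,
$$

which implies (12).

*Case 2: $\gamma<\frac12$.* Write $\theta+g=(1+a)(\theta+g')$, where $g'=(g-a\theta)/(1+a)$. Then $\langle g',\xi\rangle=0$ and $\|g'\|_*\le6\gamma$. By (11),

$$
\Psi(\theta+g')\le2+\delta,\qquad\text{where }\delta=\frac4N+144\alpha\gamma^2 .
$$

Convexity and $\Psi(0)\le1$ give $\Psi\big((\theta+g')/(1+\delta)\big)\le2$, that is, $|\theta+g'|\le1+\delta$. We also have $|\theta+g'|\le4$, so $|\theta+g'|^2\le1+5\delta$. Therefore

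$$
|\theta+g|^2\le(1+a)^2(1+5\delta)\le1+2a+\gamma^2+12\delta .
$$

This implies (12), because $\gamma^2\le4\alpha\gamma^2$.

By (12), $\Phi(\theta)=|\theta|^2/(2000\alpha)$ is an $n$-potential. Since $\Phi(\theta)\ge\|\theta\|_*^2/(8000\alpha)$, its conjugate satisfies $\Phi^*(u)\le2000\alpha\|u\|^2$. ∎

## D Proof of Theorem 4

We first bound the regret and the movement of a single learner together.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Run the learner (4), with any $n$-potential $\Phi$, for $k\le n$ rounds. Put $u_0=u_{k+1}=0$. Then, for every $u$,*

$$
\sum_{i=1}^k\langle g_i,u_i-u\rangle+\frac{c_0}\eta\sum_{i=0}^k\|u_{i+1}-u_i\|^2\le\frac{\Phi^*(u)}\eta+16\eta\sum_{i=1}^k\|g_i\|_*^2 .
$$

*Proof.* By rescaling the losses, assume $\eta=1$. Put $\theta_i=-(g_1+\dots+g_i)$ and $p_i=\nabla\Phi(\theta_i)$. The weights satisfy $2\le w_i\le15$ and $w_{i-1}=(1+2/n)w_i$. Multiplying (3) by $w_i$ gives

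$$
w_i\Phi(\theta_i)\le w_{i-1}\Phi(\theta_{i-1})-\frac{w_i}n\Phi(\theta_{i-1})-\langle g_i,u_i\rangle+15\|g_i\|_*^2 .
$$

Sum over $i$ and add the inequality $\langle\theta_k,u\rangle\le\Phi(\theta_k)+\Phi^*(u)$. This yields

$$
\sum_i\langle g_i,u_i-u\rangle+P\le\Phi^*(u)+16\sum_i\|g_i\|_*^2,
$$

where

$$
P=\Phi(\theta_k)+\frac1n\sum_{i=1}^k\Phi(\theta_{i-1})+\sum_{i=1}^k\|g_i\|_*^2 .
$$

It remains to show that the total squared movement is $O(P)$. The left side of (3) is nonnegative, so minimizing its right side over $g$ gives

$$
\|p_i\|^2\le8\Phi(\theta_i). \tag{13}
$$

Next, for any $e$, the subgradient inequality and (3) give

$$
\Phi(\theta_i)+\langle e,p_i\rangle\le\Phi(\theta_i+e)\le\Big(1+\frac1n\Big)\Phi(\theta_{i-1})+\langle e-g_i,p_{i-1}\rangle+2\|e\|_*^2+2\|g_i\|_*^2 .
$$

Use $\Phi(\theta_i)\ge\Phi(\theta_{i-1})-\langle g_i,p_{i-1}\rangle$ and optimize over $e$. We obtain

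$$
\|p_i-p_{i-1}\|^2\le\frac8n\Phi(\theta_{i-1})+16\|g_i\|_*^2. \tag{14}
$$

By (13), $u_1=0$. For $1\le i<k$,

$$
\|u_{i+1}-u_i\|\le15\|p_i-p_{i-1}\|+\frac{30}n\|p_{i-1}\| .
$$

The final return to $0$ has length $\|u_k\|\le15\|p_k\|+15\|p_k-p_{k-1}\|$. Square these bounds, sum them, and apply (13) and (14). The result is $O(P)$. ∎

We now prove Theorem 4. Subtracting $f_t(v_t)\ge0$ from $f_t$ lowers the online and offline costs equally, so we may assume $f_t(v_t)=0$. Also, (3) and (13) at $\theta=0$ give $\Phi\le\|\cdot\|_*^2$, and hence $A\ge\frac14$.

Let $(y_t)$ be any trajectory of finite cost, with $y_t=x_0$ for $t\le0$. Put

$$
H=\sum_{t=1}^Tf_t(y_t),\qquad M=\sum_{t=1}^T\|y_t-y_{t-1}\|^2 .
$$

Its cost is $H+M/2$. Quadratic growth and the Cauchy–Schwarz inequality give

$$
\sum_{s=1}^T\|y_s-v_s\|^2\le\frac{2H}m,\qquad\sum_{s=1}^T\|y_s-y_{s-j}\|^2\le j^2M. \tag{15}
$$

**Step 1: the balanced steps.** Let $r_t=\|g_t\|_*$ and $G=\sum_tr_t^2$. We claim that

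$$
r_t^2\le\langle g_t,z_t-y_t\rangle+\sqrt{2/m}\,f_t(y_t). \tag{16}
$$

This is immediate if $r_t=0$ or $f_t(y_t)<r_t^2$. Otherwise $0<r_t\le\sqrt{f_t(y_t)}$, and the separation property applies to $v_t$. Hence

$$
\langle g_t,z_t-y_t\rangle\ge r_t^2-r_t\|y_t-v_t\|\ge r_t^2-\sqrt{2/m}\,f_t(y_t).
$$

**Step 2: decomposing the trajectory.** Assign learner $(j,s)$ the comparator

$$
b^{j,s}=\tfrac12(y_s-y_{s-j})\ \text{ for }j<n,\qquad b^{n,s}=y_s-v_s .
$$

These expressions vanish for $s\le0$. Define the moving averages

$$
\bar y_t^{\,j}=\frac1j\sum_{s=t-j+1}^ty_s,\qquad \bar v_t=\frac1n\sum_{s=t-n+1}^tv_s.
$$

The average of $b^{j,s}$ over $t-j<s\le t$ equals $\bar y_t^{\,j}-\bar y_t^{\,2j}$ when $j<n$, and equals $\bar y_t^{\,n}-\bar v_t$ when $j=n$. These averages telescope to $y_t-\bar v_t$. Therefore

$$
z_t-y_t=\sum_j\frac1j\sum_{s=\max\{1,t-j+1\}}^t\big(u_t^{j,s}-b^{j,s}\big). \tag{17}
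$$

Let $\Phi_{j,s}$ be the potential of learner $(j,s)$, and put

$$
W_j=\frac1j\sum_{s=1}^T\sum_{t=1}^T\|u_t^{j,s}-u_{t-1}^{j,s}\|^2,\qquad E=\sum_j\frac1{j\eta_j}\sum_{s=1}^T\Phi_{j,s}^*(b^{j,s}).
$$

Apply Lemma 6 to each learner, with its lifetime truncated at $T$, and sum with weights $1/j$. At most $j$ learners of level $j$ are alive in any round. By (17),

$$
\sum_t\langle g_t,z_t-y_t\rangle+c_0\sum_j\frac{W_j}{\eta_j}\le E+16G\sum_j\eta_j .
$$

Since $\sum_j\eta_j\le1/32$, combining this with (16) gives

$$
\frac G2+c_0\sum_j\frac{W_j}{\eta_j}\le E+\sqrt{2/m}\,H. \tag{18}
$$

**Step 3: the cost of the algorithm.** We have $f_t(x_t)\le r_t^2$ and $\|x_t-z_t\|\le r_t$. With $z_0=x_0$, it follows that

$$
cost(ALG)\lesssim G+\sum_t\|z_t-z_{t-1}\|^2 .
$$

Let $U_t^j=\frac1j\sum_su_t^{j,s}$, so that $z_t=\bar v_t+\sum_jU_t^j$. At most $j+1$ summands of $U^j_t$ change in any round. Hence $\sum_t\|U_t^j-U_{t-1}^j\|^2\le2W_j$. The Cauchy–Schwarz inequality with weights $\eta_j$ now gives

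$$
\sum_t\Big\|\sum_j(U_t^j-U_{t-1}^j)\Big\|^2\le\Big(\sum_j\eta_j\Big)\sum_j\frac{2W_j}{\eta_j}\le\sum_j\frac{W_j}{\eta_j}.
$$

Also, $\bar v_t-\bar v_{t-1}=(v_t-v_{t-n})/n$. Inserting $y_t$ and $y_{t-n}$ and using (15), we get

$$
\sum_t\|\bar v_t-\bar v_{t-1}\|^2\le\frac{12H}{mn^2}+3M .
$$

Together with (18) and $m^{-1/2}\le n+1/(mn)$, these estimates show that

$$
cost(ALG)\lesssim E+\Big(n+\frac1{mn}\Big)H+M. \tag{19}
$$

**Step 4: bounding $E$.** By (15), a level $j<n$ contributes at most

$$
\frac{A}{j\eta_j}\cdot\frac{j^2M}4=32A\sqrt{jn}\,M .
$$

These contributions form a geometric series with sum $O(AnM)$.

In quasiconvex mode, level $n$ contributes at most $256AH/(mn)$, again by (15). In strongly convex mode, $\Phi_{n,s}^*(b^{n,s})=\psi_s(y_s-v_s)=f_s(y_s)/m$, so level $n$ contributes $128H/(mn)$.

Substituting into (19) and using $A\ge\frac14$ proves both bounds. ∎

## E Proof of Theorem 5

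The lower bound is Theorem 2. For the upper bound, let $n$ be the power of two in $[n_{\mathcal F},2n_{\mathcal F})$, and run M-OBD with the potential of Theorem 3. Then

$$
An\lesssim R(n)^2\le4R(n_{\mathcal F})^2 .
$$

For $\mathcal Q_m$, (2) gives $A/(mn)\le An$. For $\mathcal S_m$, it gives $1/(mn)\le R(n_{\mathcal S})^2$. Theorem 4 completes the proof. ∎

## F Proof of Theorem 6

Define

$$
L(n)=\begin{cases}\min\{n,\kappa\},&1\le p\le2,\\ \min\{n,d\}^{1-2/p},&2\le p\le\infty.\end{cases}
$$

This function is nondecreasing, with $L(1)=1$ and $L(2n)\le2L(n)$. We verify two statements for every $n$.

**(a)** $R(n)^2\lesssim nL(n)$.

**(b)** The ball $B$ contains a $\beta$-tree of depth $k\le n$ with $k\beta^2\ge L(n)/2$, to which case 2 of Lemma 3 applies with $\Lambda=2L(n)$.

Let $p'$ be the dual exponent, and let $Z=\sum_{t\le n}\varepsilon_tg_t$ for a predictable sequence with $\|g_t\|_{p'}\le1$.

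**Case 1: $p\ge2$.** For $1\le p'\le2$ and real $a,b$, we have $\frac12(|a+b|^{p'}+|a-b|^{p'})\le|a|^{p'}+|b|^{p'}$. Applying this to each coordinate gives $\mathbb E\|Z\|_{p'}\le n^{1-1/p}$. Also,

$$
\mathbb E\|Z\|_{p'}\le d^{1/2-1/p}\,\mathbb E\|Z\|_2\le d^{1/2-1/p}\sqrt n .
$$

By (1), these two bounds prove (a).

For (b), let $k=\min\{n,d\}$ and use the leaves $k^{-1/p}(\varepsilon_1,\dots,\varepsilon_k,0,\dots,0)$, with $\beta=2k^{-1/p}$. The function $\frac12\|\cdot\|_2^2$ is $1$-strongly convex with respect to $\ell_p$, and it equals $L(n)/2$ on the leaves.

**Case 2: $p\le2$.** Put $r=1+\kappa$, so that $2\le r\le p'$. Either $r=p'$ or $d^{1/r}\le2$. In both cases $\|\cdot\|_{p'}\le\|\cdot\|_r\le2\|\cdot\|_{p'}$. We use the smoothness inequality [4]

$$
\tfrac12\big(\|a+b\|_r^2+\|a-b\|_r^2\big)\le\|a\|_r^2+(r-1)\|b\|_r^2 .
$$

It gives $\mathbb E\|Z\|_{p'}^2\le4\kappa n$. Together with (1) and $R(n)\le n$, this proves (a).

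For (b), let $k=\lfloor L(n)\rfloor$, so that $2^{k-1}\le d$. Index $2^{k-1}$ standard basis vectors by $\{\pm1\}^{k-1}$, and set $y_\varepsilon=\varepsilon_1\mathbf e_{(\varepsilon_2,\dots,\varepsilon_k)}$. Sibling hulls are at $\ell_1$ distance $2$. On these coordinates,

$$
\|x\|_p\ge2^{-(k-1)(1-1/p)}\|x\|_1\ge\tfrac12\|x\|_1,
$$

because $k(p-1)\le1$. The leaves therefore form a $1$-tree. They also form a symmetric set of size $2^k$, so Lemma 5 and (8) supply a function $\varphi$ that is at most $2k\ln2\le 2L(n)$ on them.

**Conclusion.** For $\mathcal Q_m$, take $n=n_{\mathcal Q}$. Theorem 5 with (a), and Lemma 3 with (b), give $CR(\mathcal Q_m)\asymp nL(n)$. This is the right column of the table.

For $\mathcal S_m$, let $n$ be the least integer with $mn^2L(n)\ge1$. Then $mn^2L(n)\le8$. Lemma 3 and (b) give

$$
CR(\mathcal S_m)\gtrsim nL(n)\ge\frac1{mn}.
$$

Theorems 3 and 4, applied with the power of two in $[n,2n)$, together with (a), give

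$$
CR(\mathcal S_m)\lesssim nL(n)+\frac1{mn}\lesssim\frac1{mn}.
$$

Finally,

$$
n\asymp\begin{cases}\max\{m^{-1/3},\ (m\kappa)^{-1/2}\},&p\le2,\\ \max\{m^{-p/(3p-2)},\ (md^{1-2/p})^{-1/2}\},&p\ge2.\end{cases}
$$

Substituting this into $1/(mn)$ gives the left column of the table. ∎
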